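# The Exact Memory–Uplink Tradeoff of Gradient Recycling without Acknowledgements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient recycling lets a federated learning (FL) server replace every lost upload by the last gradient received from the same device. Chen, Yi, Liu, and Nallanathan showed that one gradient-sized array at the server suffices for this rule, using a scheme in which each device must learn the fate of each upload. We determine how much of this saving survives without such acknowledgements. In our setting, $K$ devices transmit in every round over independent erasure links. The server keeps the delivery record for free and must reproduce the recycled aggregate exactly, with high probability, for every sequence of quantized gradients. For memoryless links and a class of bursty links, with $o(K)$ feedback bits per round, we find the minimum server memory per device at every uplink load, in the limit of many devices, many rounds, and vanishing error. For identical memoryless links with loss probability $p\le 1/2$ and an integer load of $R$ gradients per packet, the minimum is a fraction $p^{R-1}(1+(R-1)(1-p))$ of the full gradient array. Thus nothing can be saved at $R=1$, while 2.8% of the array suffices at $R=3$ and $p=0.1$. The optimal scheme repeats recent gradients on the uplink and stores parity checks at the server. The converse holds for arbitrary encoders. For identical memoryless links and large gradients, we also show that approaching both unit load and zero memory per device requires feedback at the full entropy of the acknowledgements.**

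***Index Terms*—Coded storage, federated learning, feedback, gradient recycling, unreliable transmission**

## I. Introduction

Wireless federated learning (FL) must cope with uploads that never arrive. When local datasets differ, averaging only the received gradients biases the model toward devices with good channels. FL with gradient recycling (FL-GR) [1] avoids this by averaging the most recently received gradient of every device. Its direct implementation stores one gradient per device at the edge server, which limits the size of the network.

Theorem 1 of [1] gives an equivalent memory-friendly implementation. Each device uploads the difference between its new gradient and its last delivered one, and the server keeps only a running sum. To form this difference, a device must know which of its uploads were delivered. The equivalence therefore uses one acknowledgement bit per upload. It is natural to ask whether a better encoding could keep the memory saving without these bits.

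### A. Related Works

Averaging stored gradients underlies the stochastic average gradient method [2] and its federated counterpart in [3], which also describes uploading differences. Clustering [4] and projections with caching [5] modify the stored information, and hence the update rule. Differential coding of the downlink model under decoding failures is studied in [6]. In average consensus, running sums tolerate packet loss without acknowledgements, at the cost of one stored value per incoming link [7]. Memory lower bounds for optimization, e.g., [8], concern the number of oracle queries and do not address the aggregation of unreliable uploads.

Streaming codes place redundancy about the past in later packets [9], [10], with the aim of recovering a source under a delay constraint. Coded caching [11] trades receiver memory against broadcast rate. In our problem, the useful redundancy concerns data that the server has *already received*, and its purpose is to let the server forget that data.

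We borrow several ideas. Our storage method is closest to the straggler identification of Eppstein and Goodrich [12], where items are added to a linear sketch, most are later subtracted, and the remainder is decoded. It is also a form of coding with decoder side information [13]. Our converse uses a chain rule over growing side information, as in [14], and reads off a coefficient of a linear function from two evaluations, as in [15]. It removes low-rate feedback by the blowing-up method [16], in the spirit of the edge removal arguments in [17].

### B. Motivations and Contributions

The exact implementations in [1], [3] either store the full array or acknowledge every upload. To our knowledge, no lower bound for this problem was known, nor any feedback-free implementation with less memory. We study the case in which all devices transmit in every round and the gradients are arbitrary. Our results are the following.

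- We construct a parity-coded FL-GR that uses no feedback. On memoryless links, its memory per device falls exponentially with the uplink load in large networks (Theorem 1).
- We prove that its memory per device is asymptotically optimal among all implementations with $o(K)$ feedback bits per round (Theorem 2 and Corollary 1). This covers independent, possibly unequal renewal links with nonincreasing gap probabilities and delivery probabilities bounded away from 0 and 1.
- For identical memoryless links, we give a finite-$K$ lower bound (Theorem 3). Over polynomially long training without feedback, a server with room for $J$ gradients, $\log^4K\le J\le K$, needs a load of $\log_{1/p}(K/J)+O(\log\log K)$, and this load suffices (Corollary 2).
- For the same links and large gradients, we show that the operating point of the memory-friendly FL-GR cannot be approached with less feedback than the entropy of its acknowledgements (Theorem 4).

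### C. Organization and Notations

Section II defines the model. Section III presents the coding scheme, and Section IV gives the lower bounds. Section V evaluates the tradeoff, and Section VI concludes. The longer proofs are in the Appendix. Entropies and $\log$ are in base 2, $h(\cdot)$ is the binary entropy function, and Table I lists the main symbols.

TABLE I: NOTATION SUMMARY

| Notation | Definition |
|---|---|
| $K$; $T$; $Q$ | Number of devices; number of rounds; bits per gradient |
| $\boldsymbol g_{k,t}$; $\boldsymbol G_{k,t}$ | New gradient of device $k$; its last delivered gradient |
| $s_{k,t}$; $X_{k,t}$ | Delivery indicator; uplink packet |
| $R$; $B$; $F$ | Uplink load; server memory in bits; feedback bits per round |
| $\gamma_k$; $\lambda_k$ | Law of the gap between deliveries; delivery rate |
| $b_k$ | Repetition window of device $k$ |

## II. System Model and Learning Mechanism

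### A. FL with Gradient Recycling

In round $t\in\{1,\dots,T\}$, device $k\in\{1,\dots,K\}$ computes a gradient $\boldsymbol g_{k,t}$ with $d$ entries of $c$ bits each. After scaling, each entry lies in $\{\pm1,\pm3,\dots,\pm(2^c-1)\}$, so a gradient occupies $Q=cd$ bits. Let $s_{k,t}=1$ if the upload is delivered, and $s_{k,t}=0$ otherwise. Starting from $\boldsymbol G_{k,0}=\boldsymbol 0$, FL-GR forms

$$\boldsymbol G_{k,t}=s_{k,t}\boldsymbol g_{k,t}+(1-s_{k,t})\boldsymbol G_{k,t-1},\qquad \boldsymbol A_t=\sum\nolimits_k\boldsymbol G_{k,t},\tag{1}$$

and moves the model along $-\boldsymbol A_t/K$. The aggregate $\boldsymbol A_t$ fits in $Q_0=Q\lceil 2+\log K\rceil$ bits. With $\boldsymbol D_{k,t}=\boldsymbol g_{k,t}-\boldsymbol G_{k,t-1}$, we have

$$\boldsymbol A_t=\boldsymbol A_{t-1}+\sum\nolimits_k s_{k,t}\boldsymbol D_{k,t}.\tag{2}$$

### B. Communication Model

Every device sends one packet per round. The packet is delivered or erased as a whole, regardless of its length and content.

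*Assumption 1.* The links are independent. The delivery times of device $k$ form a stationary renewal process whose gap probabilities satisfy $\gamma_k(1)\ge\gamma_k(2)\ge\cdots$. With $\bar\gamma_k(j)=\sum_{i>j}\gamma_k(i)$, there is a constant $\beta>0$ such that $\gamma_k(j)/\bar\gamma_k(j-1)\in[\beta,1-\beta]$ for all $k$ and $j\ge1$.

In particular, the probability of a delivery given the past always lies in $[\beta,1-\beta]$. The assumption covers memoryless links with loss probabilities $p_k\in[\beta,1-\beta]$, such as the Rayleigh model of [1] at fixed power and interference. It also covers positively correlated two-state Markov links with transition probabilities in $[\beta,1-\beta]$.

Let $\lambda_k=\Pr(s_{k,t}=1)=1/\sum_j j\gamma_k(j)$, and define

$$\Psi_k(b)=\lambda_k\sum\nolimits_{j>b}j\gamma_k(j).\tag{3}$$

This is the probability that the gap covering a given instant is longer than $b$. For a memoryless link, $\Psi_k(b)=p_k^b(1+b(1-p_k))$. Each gap is stochastically dominated by a geometric variable of mean $1/\beta$, so

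$$\sum\nolimits_{b\ge0}\Psi_k(b)=\lambda_k\sum\nolimits_j j^2\gamma_k(j)\le 2/\beta^2.\tag{4}$$

### C. Problem Formulation

An *$(R,B,F,\varepsilon)$-implementation*, with $R\ge1$, starts from a fixed server state $W_0$. Each round has three steps.

- **Step 1 (Feedback)**: The server broadcasts $V_t\in\{0,1\}^F$, a function of $W_{t-1}$, the past delivery indicators, and $V_{1:t-1}$.
- **Step 2 (Uploading)**: Device $k$ sends $X_{k,t}$, a function of $\boldsymbol g_{k,1:t}$ and $V_{1:t}$. The packet lengths are determined by $V_{1:t}$ and sum to at most $RKQ$ bits.
- **Step 3 (Aggregation)**: From $W_{t-1}$, the packets just delivered, all delivery indicators so far, and $V_{1:t}$, the server computes an output $\hat{\boldsymbol A}_t$ and a state $W_t\in\{0,1\}^B$.

All maps are arbitrary and may use shared randomness. For every fixed array of gradients, we require that $\hat{\boldsymbol A}_t=\boldsymbol A_t$ for all $t\le T$ with probability at least $1-\varepsilon$. Our problem is

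$$\mathcal P:\quad B^*=\min\{B:\text{an }(R,B,F,\varepsilon)\text{-implementation exists}\}.\tag{5}$$

The direct implementation has $(R,B,F)=(1,KQ,0)$. The memory-friendly FL-GR has $(R,B,F)=(1+1/c,Q_0,K)$, since an exact difference needs one more bit per entry.

*Remark 1.* The budget $F$ counts every downlink bit that the encoders read. It excludes the global model if the model affects packets only through the gradients, as in [1]. Even when the model is included, it amounts to $o(K)$ bits in a massive network training a small model. This is also the regime in which acknowledgements dominate the downlink. Note that $\mathcal P$ concerns equivalence to FL-GR, as does [1, Theorem 1]. Our bounds do not apply to other learning rules.

## III. Parity-coded FL-GR and Window Allocation

In this section, we construct a feedback-free implementation and then divide the uplink among the devices.

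### A. Parity-coded FL-GR

By (2), the server needs an old gradient only when its owner next delivers. Suppose device $k$ repeats its previous $b_k$ gradients in every packet. If it returns within $b_k$ rounds, it supplies the old gradient itself. The server cannot predict which devices will return late, but it can predict how many. It therefore stores about that many parity checks.

Identify the gradient alphabet with the field $\mathbb F$ of size $2^Q$. Give each device with $b_k=b\ge1$ a fixed code vector $\boldsymbol a_k\in\mathbb F^{n_b}$. The *parity block* $\boldsymbol P_{u,b}$ is the sum of $\boldsymbol g_{k,u}\boldsymbol a_k$, computed in $\mathbb F$, over the devices with window $b$ whose latest delivery was in round $u$. At the end of round $u+b$, this block is decoded into a *plain list* of capacity $n_0$. The staleness counters tell the server which devices belong to each block and to the list.

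**Algorithm 1** Parity-coded Implementation of FL-GR

**Initialization:** Set $\boldsymbol A$ and all parity blocks to zero, and empty the plain list.

**Device side, round $t$:** Send $\boldsymbol g_{k,u}$ for $\max(1,t-b_k)\le u\le t$.

**Server side, round $t$:**

1. For each delivered packet, let $k$ be the sender and $u$ the round of its previous delivery.
   - If there was no previous delivery, the old gradient is $\boldsymbol 0$.
   - If $t-u\le b_k$, read the old gradient from the packet and subtract $\boldsymbol g_{k,u}\boldsymbol a_k$ from $\boldsymbol P_{u,b_k}$.
   - If $t-u>b_k$, take the old gradient off the plain list.
   - Add $\boldsymbol g_{k,t}$ minus the old gradient to $\boldsymbol A$, in integer arithmetic.
   - If $b_k=0$, put $\boldsymbol g_{k,t}$ on the plain list. Otherwise, add $\boldsymbol g_{k,t}\boldsymbol a_k$ to $\boldsymbol P_{t,b_k}$.
2. For each window $1\le b<t$ in use, solve $\boldsymbol P_{t-b,b}$ for its remaining gradients, move them to the plain list, and free the block.
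3. Output $\boldsymbol A$.

**Theorem 1.** *Let Assumption 1 hold. Let $b_k\in\{0,\dots,b_{\max}\}$ satisfy $\sum_k(1+b_k)\le RK$, let $\delta,\varepsilon\in(0,1]$, and put $x=\ln(3T(1+b_{\max})/\varepsilon)$. With suitable block sizes and code vectors, Algorithm 1 is an $(R,B,0,\varepsilon)$-implementation with*

$$B\le Q\Big[(1+\delta)\sum\nolimits_k\Psi_k(b_k)+\frac{4(1+b_{\max})^2x}{\delta}\Big]+Q_0.\tag{6}$$

*Its output is correct for all gradient arrays simultaneously on an event of probability at least $1-\varepsilon$ that depends only on the links.*

*Proof.* See Appendix A. □

By the last statement, the guarantee also holds when the gradients depend on the evolving model.

### B. Optimal Window Allocation

Introduce a price $\nu$ for uplink resources, and define

$$\varphi_k(\nu)=\min_{b\in\mathbb Z_{\ge0}}\{\Psi_k(b)+\nu b\},\qquad \mu(R)=\sup_{0<\nu\le1}\Big\{\frac1K\sum_k\varphi_k(\nu)-\nu(R-1)\Big\}.\tag{7}$$

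**Lemma 1.** *Under Assumption 1, for every $R\ge1$ there are integer windows with $\sum_k(1+b_k)\le RK$ and $\sum_k\Psi_k(b_k)\le K\mu(R)+1$.*

*Proof.* Let $b_k^-(\nu)\le b_k^+(\nu)\le1/\nu$ be the smallest and largest minimizers in (7). The step function $b_k^-$ is nonincreasing and right-continuous, with left limit $b_k^+$. It vanishes at $\nu=1$. It diverges as $\nu\to0$, because $\Psi_k$ is positive and tends to zero.

Take the smallest $\nu$ with $\sum_kb_k^-(\nu)\le(R-1)K$. Then $\sum_kb_k^+(\nu)>(R-1)K$. Switch devices from $b_k^-$ to $b_k^+$ one at a time, and stop just before the budget is exceeded. The unused budget is at most $1/\nu$, so $\sum_k\Psi_k(b_k)=\sum_k\varphi_k(\nu)-\nu\sum_kb_k\le K\mu(R)+1$. □

## IV. Lower Bounds and the Optimal Tradeoff

In this section, we show that Algorithm 1 is asymptotically optimal. For the lower bounds, the gradients are independent, uniform, and independent of the links. Such gradients arise from single-sample stochastic gradients of the loss $\langle\boldsymbol x,\boldsymbol w\rangle$ when the local dataset is the quantization grid.

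We fix the shared randomness so that the average error probability is at most $\varepsilon$. We write $\boldsymbol g$ and $\boldsymbol s$ for the full arrays of gradients and delivery indicators.

### A. Memory Lower Bound

*Freezing* an implementation at $v$ means substituting the constant sequence $v$ for the feedback in all its maps. Each frozen packet depends only on the gradients of its sender. The first lemma says that, when feedback is scarce, some frozen implementation nearly reveals the individual differences in (2).

**Lemma 2.** *Let Assumption 1 hold, and consider an $(R,B,F,\varepsilon)$-implementation with $\varepsilon\le\alpha$ and $F+1\le\alpha K$. Suppose $\zeta=2\sqrt{T\alpha}+2T\alpha/\beta\le1/2$, and put $\kappa=h(\zeta)+3T\zeta$. Then there are a sequence $v$ and $B$-bit functions $U_t$ of $(\boldsymbol g,\boldsymbol s_{1:t})$, with $U_0$ constant, such that*

$$H\big((\boldsymbol D_{k,r})_{k:s_{k,r}=1}\,\big|\,U_t,\boldsymbol s,Y_{t+1:r}\big)\le\kappa KQ\quad\text{for all }0\le t<r\le T,\tag{8}$$

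*where $Y_r$ denotes the packets of the implementation frozen at $v$ that are delivered in round $r$.*

*Proof.* See Appendix B. □

For these frozen packets and $1\le u<r$, let $y_k(u,r)=I(\boldsymbol g_{k,u};X_{k,r})/Q\in[0,1]$. This is the fraction of gradient $u$ that packet $r$ repeats.

**Lemma 3.** *In the setting of Lemma 2, put $\kappa'=\beta^{-T}\kappa$. For every $r\le T$,*

$$\sum\nolimits_k\sum\nolimits_{u<r}y_k(u,r)\le(R-1+\kappa')K,\tag{9}$$

*and for every $1\le t<T$,*

$$\frac BQ\ge\sum_k\sum_{u=1}^{t}\sum_{\sigma=t+1}^{T}\lambda_k\gamma_k(\sigma-u)\Big(1-\min_{t<r\le\sigma}y_k(u,r)\Big)-T^2\kappa'K.\tag{10}$$

*Proof.* See Appendix C. □

The minimum in (10) is what makes the bound tight on poor links. A device that returns in round $\sigma$ could have returned earlier, so it is credited only for the least informative packet that it sends between rounds $t+1$ and $\sigma$.

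**Theorem 2.** *For all $\beta,\delta>0$, there is an $\alpha>0$, depending only on $\beta$ and $\delta$, with the following property. Under Assumption 1, if $T\ge4/(\beta^2\delta)$, $\varepsilon\le\alpha$, and $F+1\le\alpha K$, then every $(R,B,F,\varepsilon)$-implementation satisfies*

$$B\ge KQ\,(\mu(R)-\delta).\tag{11}$$

*Proof.* See Appendix D. □

**Corollary 1.** *Let Assumption 1 hold with fixed $\beta$. Let $K,T\to\infty$ and $\varepsilon\to0$, with $T/\varepsilon\le K^{O(1)}$ and $F=o(K)$. Then, uniformly in $Q$, $R\ge1$, and the link laws,*

$$B^*=KQ\,(\mu(R)+o(1)).\tag{12}$$

*We always have $\mu(1)=1$. For identical memoryless links with loss probability $p$, $\mu$ is the lower convex envelope of the points*

$$\big(1+b,\;p^b(1+b(1-p))\big),\qquad b=0,1,2,\dots\tag{13}$$

*All these points lie on the envelope if and only if $p\le1/2$.*

*Proof.* The lower bound is Theorem 2. For the upper bound, truncate the windows of Lemma 1 at $b_{\max}=\lceil\ln K\rceil$. Since $\Psi_k$ is nonincreasing, (4) shows that this adds at most $2K/(\beta^2b_{\max})=o(K)$ to $\sum_k\Psi_k(b_k)$. Now apply Theorem 1 with $\delta=K^{-1/2}$.

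Next, $\varphi_k\le\Psi_k(0)=1$ with equality at $\nu=1$, so $\mu(1)=1$. For identical links, (7) describes the convex envelope by its supporting lines, whose slopes can be taken in $[-1,0)$. Finally, the decrements $\Psi_k(b-1)-\Psi_k(b)=b(1-p)^2p^{b-1}$ are nonincreasing exactly when $p\le1/2$. □

*Remark 2.* At $R=1$, no encoding saves a positive fraction of the gradient array. At that load, the saving in [1, Theorem 1] is therefore due to the acknowledgements.

### B. The Cost of a Memory-friendly Server

Corollary 1 determines the memory up to $o(KQ)$ bits. We now examine servers whose entire memory is of this smaller order. In this subsection, the links are identical and memoryless with loss probability $p\in(0,1)$, and $\beta=\min(p,1-p)$.

**Theorem 3.** *For these links, let $n=\lceil R\rceil+1$ and $N=K(1-p)p^{n-1}$. If $T\ge n$, $\varepsilon\le\beta/4$, and $N\ge8n(nF+2)$, then every $(R,B,F,\varepsilon)$-implementation has $B\ge NQ/4$.*

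*Proof.* See Appendix E. □

Hence, at any constant load, memory $o(KQ)$ requires $\Omega(K)$ feedback bits per round. Without them, the load must grow as follows.

**Corollary 2.** *For these links, fix $p$ and $0<\varepsilon\le\beta/4$. Let $K\to\infty$ with $\log^2K\le T\le K^{O(1)}$. If $\log^4K\le J\le K$ and $F\le J/\log^3K$, the smallest load attainable with memory $JQ$ is $\log_{1/p}(K/J)+O(\log\log K)$.*

*Proof.* If $N>4J$, then $n=O(\log K)$. For large $K$, Theorem 3 then applies and gives $B>JQ$. Thus $N\le4J$, which means $R\ge\log_{1/p}(K/J)-O(1)$.

Conversely, use Theorem 1 with $\delta=1$ and the common window $\lceil\log_{1/p}(K\log^2K/J)\rceil$. It gives $B/Q=O(J/\log K+\log^3K)\le J$. □

Near the operating point of the memory-friendly FL-GR, we can identify the constant in the feedback requirement.

**Theorem 4.** *For every $p\in(0,1)$ and $\delta>0$, there is an $\alpha>0$ with the following property. For these links, if $K,Q\ge1/\alpha$, $T\ge2$, $\varepsilon\le\beta/4$, $R\le1+\alpha$, and $B\le\alpha KQ$, then every $(R,B,F,\varepsilon)$-implementation has $F\ge K(h(p)-\delta)$.*

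*Proof.* See Appendix F. □

The acknowledgement vector has entropy $Kh(p)$. Thus, for many devices and fine quantization, compressing that vector is the only first-order improvement available to the feedback of the memory-friendly FL-GR.

## V. Numerical Results

Table II evaluates the asymptotic formula (13). No simulation is involved.

TABLE II: MINIMUM MEMORY $\mu(R)$ AS A FRACTION OF THE FULL ARRAY

| $p$ | $R=1$ | $R=2$ | $R=3$ | $R=4$ | $R=5$ |
|---|---|---|---|---|---|
| 0.1 | 1 | 0.190 | 0.028 | 0.0037 | 0.00046 |
| 0.3 | 1 | 0.510 | 0.216 | 0.084 | 0.031 |
| 0.5 | 1 | 0.750 | 0.500 | 0.313 | 0.188 |
| 0.8 | 1 | 0.929 | 0.858 | 0.787 | 0.716 |

On good links, one or two repeated gradients remove most of the array. On poor links, identical devices should be treated unequally. At $p=0.8$ and $R=2$, giving every device a window of one leaves 96% of the array. The optimum gives a window of seven to one device in seven, and leaves 92.9%.

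## VI. Conclusion

We have determined the asymptotic server memory needed to reproduce gradient recycling exactly with sublinear feedback, when all devices transmit over independent links satisfying Assumption 1. A device that repeats $b$ gradients costs the server a fraction of one gradient, equal to the probability that its current delivery gap exceeds $b$. With optimally chosen windows, no other encoding does better. The exact tradeoff at intermediate feedback rates remains open, as do the effects of adaptive scheduling and approximate aggregation.

## Appendix

### A. Proof of Theorem 1

Let $Z$ be a sum of independent Bernoulli variables with $\mathbb EZ\le m$. Since $e^\delta-1\le\delta+\delta^2$, we have $\mathbb Ee^{\delta Z}\le e^{m(\delta+\delta^2)}$. Therefore,

$$\Pr\big(Z\ge(1+\delta)m+x/\delta\big)\le e^{-x}.\tag{14}$$

A device with window $b\ge1$ remains in $\boldsymbol P_{u,b}$ at decoding time with probability $\lambda_k\bar\gamma_k(b)$. A device is due to be on the plain list after round $t$ if its latest delivery was in a round $t-j\ge1$ with $j\ge b_k$. This has probability at most $\lambda_k\sum_{j\ge b_k}\bar\gamma_k(j)$. Set

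$$m_0=\sum_k\lambda_k\sum_{j\ge b_k}\bar\gamma_k(j),\qquad m_b=\sum_{k:b_k=b}\lambda_k\bar\gamma_k(b)\quad(b\ge1),$$

and let $n_b=\lceil(1+\delta)m_b+3x/\delta\rceil$ for $0\le b\le b_{\max}$.

Draw the code vectors independently and uniformly. Any $z$ given vectors in $\mathbb F^{n_b}$ are linearly dependent with probability at most $\sum_{i<z}2^{Q(i-n_b)}\le2^{Q(z-n_b)}$. For $z\le(1+\delta)m_b+x/\delta$, this is at most $2^{-2x}\le e^{-x}$.

By (14) and a union bound, with probability at least $1-T(1+2b_{\max})e^{-x}\ge1-\varepsilon$, the list fits after every round and every block is uniquely solvable. This event depends only on the links and the code vectors. By averaging, some fixed choice of code vectors achieves the same bound. On this event, induction on $t$ shows that every old gradient is retrieved correctly, so the output equals (2).

Between rounds, the server keeps $\boldsymbol A$, the list, and at most $b$ blocks for each window $b$. Hence $B\le Q_0+Q(n_0+\sum_{b\ge1}bn_b)$. Now (6) follows from $n_b\le(1+\delta)m_b+4x/\delta$ and the identity $b\bar\gamma_k(b)+\sum_{j\ge b}\bar\gamma_k(j)=\sum_{j>b}j\gamma_k(j)$.

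### B. Proof of Lemma 2

*1) Decoding single devices.* When $s_{k,r}=1$, let $\hat{\boldsymbol D}_{k,r}$ be the server's output in round $r$ minus the output it would give if packet $k$ were erased in that round. This is a function of the server's inputs in round $r$.

Condition on $\boldsymbol g$, on $\boldsymbol s_{1:r-1}$, and on the other indicators of round $r$. This fixes $W_{r-1}$, $V_{1:r}$, and all round-$r$ packets. Each value of $s_{k,r}$ still has probability at least $\beta$. By (2), $\hat{\boldsymbol D}_{k,r}\ne\boldsymbol D_{k,r}$ only if the output is wrong for one of these two values. Therefore,

$$\Pr(s_{k,r}=1,\ \hat{\boldsymbol D}_{k,r}\ne\boldsymbol D_{k,r})\le\alpha/\beta.$$

Call a device *faulty* if this event occurs in some round. By Markov's inequality, at most $2T\alpha K/\beta$ devices are faulty with probability at least $1/2$. There are at most $2^{TF}$ feedback sequences. Hence, for some $v$, the event

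$$\mathcal E=\{V_{1:T}=v\text{ and at most }2T\alpha K/\beta\text{ devices are faulty}\}$$

has probability at least $2^{-TF-1}$. On $\mathcal E$, the implementation frozen at $v$ runs exactly as the original one does.

*2) Moving an outcome into $\mathcal E$.* Let $f$ be a function of $K$ independent variables that changes by at most 1 when one variable changes. McDiarmid's inequality [18] states that $\Pr(f\le\mathbb Ef-a)\le e^{-2a^2/K}$ for $a\ge0$. Taking $f$ to be the Hamming distance to a set $\mathcal S$, and $a=\mathbb Ef$, gives

$$\mathbb E\,\mathrm{dist}(\cdot,\mathcal S)\le\sqrt{(K/2)\ln(1/\Pr(\mathcal S))}.\tag{15}$$

If $\Pr(\mathcal S)\ge2^{-TF-2}$, the right side is at most $K\sqrt{T\alpha}$, because $TF+2\le2T\alpha K$.

Fix $t$ and write $\omega=(\boldsymbol g,\boldsymbol s_{1:t})$. Generate the later indicators of device $k$ from its earlier ones and an independent, finitely valued seed $\xi_k$. Then $\omega$ and $\xi$ are independent, and each has $K$ independent coordinates, one per device. View $\mathcal E$ as a set of pairs $(\omega,\xi)$.

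Let $\mathcal S$ be the set of $\omega$ whose section $\{\xi:(\omega,\xi)\in\mathcal E\}$ has probability at least $\Pr(\mathcal E)/2$. Then $\Pr(\mathcal S)\ge\Pr(\mathcal E)/2$. Let $\tilde\omega$ be a point of $\mathcal S$ nearest to $\omega$. Let $\tilde\xi$ be a point of the section at $\tilde\omega$ nearest to $\xi$. Ties are broken by a fixed rule. The resulting outcome $(\tilde{\boldsymbol g},\tilde{\boldsymbol s})$ lies in $\mathcal E$.

Define $U_t$ as the frozen server's state after round $t$ under $\tilde\omega$. It is a $B$-bit function of $\omega$, and $U_0=W_0$ is constant.

*3) Describing the changes.* Let $\mathcal Z$ be the set of devices whose coordinates were changed or that are faulty in the new outcome. Two applications of (15) give $\mathbb E|\mathcal Z|\le\zeta K$. Let $Z$ consist of $\mathcal Z$ and the data $(\boldsymbol g_k,\tilde{\boldsymbol g}_k,\tilde{\boldsymbol s}_k)$ of each $k\in\mathcal Z$. Then

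$$H(Z)\le Kh(\zeta)+3TQ\zeta K\le\kappa KQ.$$

From $(Z,\boldsymbol s,Y_{t+1:r})$, we can reconstruct $\tilde{\boldsymbol s}$ and all packets delivered in rounds $t+1,\dots,r$ of the new outcome. Running the frozen server from $U_t$ then yields its estimates $\hat{\boldsymbol D}_{k,r}$. For $k\notin\mathcal Z$ with $s_{k,r}=1$, the estimate equals the original $\boldsymbol D_{k,r}$. For $k\in\mathcal Z$, $\boldsymbol D_{k,r}$ is determined by $Z$ and $\boldsymbol s$. Thus the entropy in (8) is at most $H(Z)$.

### C. Proof of Lemma 3

*1) Proof of (9).* Apply (8) with $t=0$. With probability at least $\beta^T$, the first delivery of device $k$ occurs in round $r$. In that case, $\boldsymbol D_{k,r}=\boldsymbol g_{k,r}$, and $X_{k,r}$ is its only packet in $Y_{1:r}$. Given $\boldsymbol s$, the devices' gradients and frozen packets are independent across devices. Hence

$$\sum\nolimits_kH(\boldsymbol g_{k,r}\mid X_{k,r})\le\kappa'KQ.\tag{16}$$

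The gradients of a device are also independent across rounds, so

$$\sum_k\sum_{u\le r}I(\boldsymbol g_{k,u};X_{k,r})\le\sum_kH(X_{k,r})\le RKQ.$$

By (16), the terms with $u=r$ total at least $(1-\kappa')KQ$. This proves (9).

*2) Grouping the devices.* Fix $t$. Let $u_k$ be the latest delivery of device $k$ in rounds $1,\dots,t$, or 0 if there is none. Let $\sigma_k$ be its first delivery after $t$. For $1\le u\le t<\sigma\le T$, let $\rho_k(u,\sigma)$ be the smallest minimizer of $y_k(u,r)$ over $t<r\le\sigma$. For $t<\rho\le\sigma\le T$, define

$$\mathcal C_{\sigma,\rho}=\{k:u_k\ge1,\ \sigma_k=\sigma,\ \rho_k(u_k,\sigma)=\rho\}.$$

These groups are disjoint and determined by $\boldsymbol s$, and there are at most $T^2/2$ of them. Order them lexicographically in $(\sigma,\rho)$. Fix a group $\mathcal C=\mathcal C_{\sigma,\rho}$. Let $\mathcal L$ consist of the devices in earlier groups and those with $u_k=0$.

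*3) An alternative future.* We construct a pattern $\boldsymbol s'$ from $\boldsymbol s$ and fresh randomness, with three properties:

- It agrees with $\boldsymbol s$ up to round $t$ and has the same law as $\boldsymbol s$.
- Under $\boldsymbol s'$, every device in $\mathcal C$ has its first delivery after $t$ in round $\rho$.
- Every other device that delivers in rounds $t+1,\dots,\rho$ under $\boldsymbol s'$ belongs to $\mathcal L$.

If $\rho=\sigma$, take $\boldsymbol s'=\boldsymbol s$. This works because $\mathcal C$ is the last group with first index $\sigma$.

If $\rho<\sigma$, consider each device with $u_k\ge1$ and $\rho_k(u_k,\sigma)=\rho$. This condition depends only on $\boldsymbol s_{1:t}$. If $\sigma_k=\sigma$, put $\sigma'_k=\rho$. If $\sigma_k=\rho$, put $\sigma'_k=\sigma$ with probability $\gamma_k(\sigma-u_k)/\gamma_k(\rho-u_k)$, which is at most 1 by Assumption 1. In all other cases, and for all other devices, put $\sigma'_k=\sigma_k$. Let $\sigma'_k$ be the first delivery after $t$ under $\boldsymbol s'$, and draw fresh gaps after it. All random choices are independent across devices.

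Given the past, $\Pr(\sigma_k=r)$ is proportional to $\gamma_k(r-u_k)$. The two moves therefore exchange equal probability, and the first property holds. The second holds by construction. For the third, a device outside $\mathcal C$ with $\sigma'_k\le\rho$ has $\sigma_k=\sigma'_k<\sigma$, so it belongs to $\mathcal L$.

*4) Proof of (10).* Write $X_{\mathcal C}=(X_{k,\rho})_{k\in\mathcal C}$ and $\boldsymbol G_{\mathcal C}=(\boldsymbol g_{k,u_k})_{k\in\mathcal C}$. Let $\boldsymbol g_{\mathcal L}$ and $\boldsymbol g_{\mathcal C}$ denote all gradients of the devices in these sets.

The triple $(\boldsymbol g,\boldsymbol s',U_t)$ has the same law as $(\boldsymbol g,\boldsymbol s,U_t)$, so (8) applies to it with $r=\rho$. The packets delivered under $\boldsymbol s'$ in rounds $t+1,\dots,\rho$ are determined by $(\boldsymbol s,\boldsymbol s',\boldsymbol g_{\mathcal L},X_{\mathcal C})$. Hence

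$$H\big((\boldsymbol g_{k,\rho}-\boldsymbol g_{k,u_k})_{k\in\mathcal C}\,\big|\,U_t,\boldsymbol s,\boldsymbol s',\boldsymbol g_{\mathcal L},X_{\mathcal C}\big)\le\kappa KQ.$$

We may drop $\boldsymbol s'$, since it is independent of $\boldsymbol g$ given $\boldsymbol s$. Combining this with (16) gives $H(\boldsymbol G_{\mathcal C}\mid U_t,\boldsymbol s,\boldsymbol g_{\mathcal L},X_{\mathcal C})\le2\kappa'KQ$. By independence across devices,

$$\begin{aligned}I(U_t;\boldsymbol g_{\mathcal C}\mid\boldsymbol s,\boldsymbol g_{\mathcal L})&\ge I(U_t;\boldsymbol G_{\mathcal C}\mid\boldsymbol s,\boldsymbol g_{\mathcal L},X_{\mathcal C})\\&\ge Q\,\mathbb E\sum_{k\in\mathcal C}\big(1-y_k(u_k,\rho)\big)-2\kappa'KQ.\end{aligned}$$

By the chain rule, the left sides sum over the groups to at most $H(U_t)\le B$. Since $\Pr(u_k=u,\sigma_k=\sigma)=\lambda_k\gamma_k(\sigma-u)$, we obtain (10).

### D. Proof of Theorem 2

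We first show that, for any $y_1,\dots,y_n\in[0,1]$ and $\nu\in(0,1]$,

$$\sum_{j=1}^n\lambda_k\gamma_k(j)\sum_{i=1}^j\Big(1-\min_{i\le l\le j}y_l\Big)\ge\varphi_k(\nu)-\Psi_k(n)-\nu\sum_{l=1}^ny_l.\tag{17}$$

Replacing each $y_l$ by $\mathbb 1(y_l>\theta)$ and integrating over $\theta\in[0,1]$ reproduces both sides. It therefore suffices to treat $y_l\in\{0,1\}$.

Let the ones be at positions $j_1<\dots<j_b$. At most $a$ intervals of ones end at $j_a$. Also $\gamma_k(j_a)\le\gamma_k(a)$, because $j_a\ge a$. The left side of (17) is thus at least

$$1-\Psi_k(n)-\lambda_k\sum\nolimits_{a\le b}a\gamma_k(a)=\Psi_k(b)-\Psi_k(n).$$

Since $\Psi_k(b)\ge\varphi_k(\nu)-\nu b$, (17) follows.

Now restrict the implementation to its first $T=\lceil4/(\beta^2\delta)\rceil$ rounds, and take $\alpha$ small enough for Lemma 2. Sum (10) over $1\le t<T$, substituting $j=\sigma-u$ and $i=t-u+1$. For each $k$ and $u\in\{1,\dots,T\}$, the resulting terms form the left side of (17) with $n=T-u$ and $y_l=y_k(u,u+l)$. Using (4) and (9), we get

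$$\frac{TB}{Q}\ge T\sum_k\varphi_k(\nu)-\frac{2K}{\beta^2}-\nu T(R-1+\kappa')K-T^3\kappa'K.$$

Dividing by $TK$ and optimizing over $\nu\in(0,1]$ gives

$$\frac{B}{KQ}\ge\mu(R)-\frac\delta2-(T^2+1)\kappa'.$$

For fixed $\beta$ and $T$, $\kappa'\to0$ as $\alpha\to0$. Choosing $\alpha$ with $(T^2+1)\kappa'\le\delta/2$ proves (11).

### E. Proof of Theorem 3

*1) Decoding all devices.* By Markov's inequality, with probability at least $1/2$ over $(\boldsymbol g,\boldsymbol s_{1:n-1})$, the conditional error probability in round $n$ is below $\beta/2$. In that case, for each $k$, the conditional error probabilities given $s_{k,n}=0$ and given $s_{k,n}=1$ sum to less than $1/2$. The difference of the two corresponding outputs then equals $\boldsymbol D_{k,n}$ with probability above $1/2$ over the other indicators.

Taking the most likely difference for each $k$ defines a decoder. Its inputs are $W_{n-1}$, $\boldsymbol s_{1:n-1}$, $V_{1:n}$, and all $K$ packets of round $n$. It recovers the whole vector $(\boldsymbol D_{k,n})_k$ with probability at least $1/2$. This argument holds for any round $n\le T$.

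*2) Counting.* For some $v$, the decoder succeeds and $V_{1:n}=v$ with probability at least $2^{-nF-1}$. Freeze the implementation at this $v$.

Let $u_k\in\{0,\dots,n-1\}$ be the latest delivery of device $k$ before round $n$, with $u_k=0$ if there is none, and put $\boldsymbol g_{k,0}=\boldsymbol 0$. Each value of $u_k$ has probability at least $N/K$. Let $\iota_k$ be minus the logarithm of the conditional probability of the realized $\boldsymbol D_{k,n}$ given $(X_{k,n},u_k)$. The variables $\iota_k$ are independent and lie in $[0,nQ]$.

The $n$ differences $\boldsymbol g_{k,n}-\boldsymbol g_{k,u}$ together determine $\boldsymbol g_{k,1:n}$. Therefore,

$$\sum_k\mathbb E\iota_k\ge\frac NK\sum_k\sum_{u=0}^{n-1}H(\boldsymbol g_{k,n}-\boldsymbol g_{k,u}\mid X_{k,n})\ge\frac NK(n-R)KQ\ge NQ.$$

The multiplicative Chernoff bound gives $\Pr(\sum_k\iota_k\le NQ/2)\le e^{-N/(8n)}\le2^{-nF-2}$.

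Given $\boldsymbol s_{1:n-1}$ and the round-$n$ packets, the frozen decoder has at most $2^B$ possible outputs. The realized vector $(\boldsymbol D_{k,n})_k$ has conditional probability $2^{-\sum_k\iota_k}$. Hence

$$2^{-nF-1}\le2^{-nF-2}+2^{B-NQ/2},$$

which gives $B\ge NQ/2-nF-2\ge NQ/4$.

### F. Proof of Theorem 4

Suppose $F<K(h(p)-\delta)$, so that $F\le K$ and $\delta<1$. Use the decoder of Appendix E in round 2, and note that $V_1$ is constant.

Call a first-round delivery pattern *typical* if its probability is at most $2^{-K(h(p)-\delta/3)}$. For large $K$, the pattern is typical with probability at least $3/4$. Hence, for some $v$, the pattern is typical and the decoder frozen at $v$ succeeds with probability at least $2^{-F-2}$.

There are $2^{2KQ}$ gradient arrays for the first two rounds. For at least $2^{2KQ-F-3}$ of them, the typical patterns on which this decoder succeeds have total probability at least $2^{-F-3}$. For each such array and large $K$, these patterns number at least $2^{2\delta K/3-3}>2^{\delta K/2}$.

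Let $\theta\in(0,1/2)$ satisfy $h(\theta)=\delta/2$. A Hamming ball of radius $\theta K$ has at most $2^{\delta K/2}$ points. Two of the successful patterns therefore differ at more than $\theta K$ devices.

The array is determined by these two patterns, the two corresponding states $W_1$, the frozen round-2 packets, and the gradients $\boldsymbol g_{k,1}$ of the devices at which the patterns agree. Where the patterns differ, the two decodings give $\boldsymbol g_{k,2}$ and $\boldsymbol g_{k,2}-\boldsymbol g_{k,1}$. Where they agree, $\boldsymbol D_{k,2}$ and $\boldsymbol g_{k,1}$ give $\boldsymbol g_{k,2}$. Counting descriptions yields

$$2KQ-F-3\le2K+2B+RKQ+(1-\theta)KQ.$$

Thus $\theta\le(R-1)+2B/(KQ)+6/Q\le9\alpha$, which is false for small enough $\alpha$.
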